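# The Approximation Ratio of Greedy for Opaque Top-*k* Queries

Claude

*Autonomous unpublished manuscript*

## Abstract

An opaque top-$k$ query can be executed as a bandit that samples from clusters and maximizes the sum of the $k$ largest scores seen. The standard policy pulls the cluster with the largest expected marginal gain. Its known guarantee against the optimal adaptive policy is the generic submodular ratio $1-1/e\approx0.632$. We show that its true worst-case ratio converges, as $k$ grows, to an explicit constant $\gamma=0.728\ldots$. For arbitrary score distributions and cluster sizes, greedy achieves $\gamma(1-1/(2\sqrt k))$ of the optimum at every iteration, and we construct instances on which its ratio approaches $\gamma$. The same constant is tight for the $\varepsilon$-greedy bandit of Chang and Nargesian. For infinite clusters, a phased variant achieves $\gamma$ for every $k$ with no lower-order loss. In contrast, greedy descent through a tree index can fall to $1-1/e$ of the value of uniform sampling.

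## 1 Introduction

When a query ranks elements by an expensive black-box function, the main cost is the number of function calls. Chang and Nargesian [4] cluster the data in advance and treat each cluster as a bandit arm. The user may stop at any time, so the policy does not know its budget.

### 1.1 Greedy Execution of Opaque Top-*k* Queries

The analysis in [4] shows that the objective is monotone and submodular, and then invokes the $(1-1/e)$ guarantee for adaptive greedy [1]. This guarantee is tight for general submodular objectives. However, bad top-$k$ instances are harder to find.

**Example 1.1.** An analyst wants the 250 most valuable listings in two clusters. A listing in cluster A is worth 50 with probability just above 2%. A listing in cluster B is worth 100 with probability 1%. All other listings are worthless. Greedy spends about 12,500 calls filling the answer from A, and then moves to B. If the analyst stops after 25,000 calls, about half of the answer has been upgraded. Sampling only B would have nearly filled the answer with listings worth 100, so greedy loses about a quarter of the optimum.

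To lose a fraction $1/e$, greedy would have to be led through many small upgrades. But a cluster that offers a small upgrade at a competitive rate later is even more attractive now. We therefore ask: *what is the true approximation ratio of greedy for the top-$k$ bandit?*

### 1.2 Solution Sketch

Each run of a policy defines a convex function that lower bounds the cost of obtaining a given score. We run the secant method on this function and use its iterates to split every score into a convex part and a concave part. The convex part pays for the optimal policy's calls. The concave part pays for its $k$ answer slots.

Our contributions are as follows.

1. We prove that greedy achieves $\gamma(1-1/(2\sqrt k))$ of the adaptive optimum, where $0.7283<\gamma<0.7287$ (Theorem 4.4). Clusters may run out of elements, a case excluded from the analysis in [4].
2. We prove that $\gamma$ is the exact limiting ratio, both for greedy and for the $\varepsilon$-greedy bandit (Corollary 4.5 and Theorem 5.1).
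3. For infinite clusters, we give a phased variant whose worst-case ratio over all $k$ and all budgets is exactly $\gamma$ (Theorem 4.6).
4. We show that greedy descent through a tree can forfeit the entire improvement (Theorem 5.2).

The recurrence defining $\gamma$ was analyzed by Bienkowski et al. [3] for a different algorithm, which is given optimal solutions for every budget. We use their numerical bound. Our main contribution is to show that the same constant governs ordinary one-step greedy under arbitrary random scores.

We define the problem in § 2 and the policies in § 3. § 4 proves the guarantees, and § 5 gives the worst-case instances. Related work is in § 6, followed by a discussion in § 7.

## 2 Problem Definition

We write $x_+=\max(x,0)$ and use the following notation.

| Notation | Definition |
|---|---|
| $T$ | Iteration limit, unknown to our policies |
| $l_t,\ X_t$ | Cluster pulled and score observed at iteration $t$ |
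| $S_t$ | Multiset $\{X_1,\dots,X_t\}$ |
| $\theta_t$ | Threshold: $k$th largest score in $S_{t-1}$, or $0$ if $t\le k$ |
| $G_l(\theta)$ | $\mathbb E(X-\theta)_+$ for a score $X$ from cluster $l$ |
| $\lambda_t$ | Largest $G_l(\theta_t)$ among clusters available at iteration $t$ |
| $\eta_t$ | One-step regret $\lambda_t-G_{l_t}(\theta_t)$ |

### 2.1 Sum-of-Top-*k* Objective

Let $\mathrm{STK}(S)$ be the sum of the $k$ largest scores in $S$, padded with zeros if necessary. Iteration $t$ increases STK by $(X_t-\theta_t)_+$. Hence, $G_l(\theta_t)$ is the expected marginal gain of cluster $l$.

### 2.2 Abstract Problem

**Definition 2.1 (Top-$k$ Bandit).** There are $L$ clusters. Cluster $l$ has $n_l\in\mathbb N\cup\{\infty\}$ elements, and $\sum_l n_l\ge T$. All scores are independent. Those in cluster $l$ follow a distribution $\mathcal D_l$ on $[0,\infty)$ with finite mean. Each iteration reveals one new score from a cluster that is not exhausted. OPT is the largest $\mathbb E[\mathrm{STK}(S_T)]$ achievable by an adaptive policy that knows $T$ and the distributions.

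The model analyzed in [4] has $n_l=\infty$. The case $n_l=1$ is known as ProbeTop-$k$ [6, 7].

### 2.3 The Constant $\gamma$

A *ladder* is a sequence $v_0>v_1>\dots>v_m>v_{m+1}=0$ together with positive costs satisfying

$$c_j=c_{j-1}\,\frac{v_j-v_{j+1}}{v_{j-1}-v_{j+1}}\qquad(1\le j\le m).$$

We define

$$\mathrm{loss}=\Big(1-\frac{v_1}{v_0}\Big)\frac{c_1+\dots+c_m}{c_0},\qquad \gamma=1-\sup_{\text{ladders}}\mathrm{loss}.$$

Example 1.1 corresponds to the ladder $(1,\tfrac12,0)$, whose loss is $\tfrac14$.

**Lemma 2.2.** *We have $0.7283<\gamma<0.7287$. Every ladder with loss above $0.27$ satisfies $c_1+\dots+c_m<c_0$.*

*Proof.* The ladder $(1,0.55,0.18,0.03,0)$ has loss above $0.2713$, which gives the upper bound.

Claim 3.6 of [3] states that $h(q)=(156+1543q-550q^2-149q^3)/(1000q)$ is decreasing, that $h(1)=1$, and that for $x>0$ and $q\in(0,1]$,

$$1+\frac{h(q)}{1+x}\le h\Big(\frac{xq}{1+xq}\Big),\qquad \frac{xq\,h(q)}{(1+xq)(1+x)}\le1-\frac1{1.3729}.$$

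For a ladder with $m\ge1$, let $q_j=1-v_{j+1}/v_j$, $x_j=c_{j-1}/c_j-1$, and $w_j=\sum_{i\ge j}c_i/c_j$. Then $w_m=q_m=1$ and

$$q_{j-1}=\frac{x_jq_j}{1+x_jq_j},\qquad w_{j-1}=1+\frac{w_j}{1+x_j}.$$

By the first inequality and induction, $w_j\le h(q_j)$. The loss equals $q_0w_1/(1+x_1)$, so the second inequality gives $\gamma\ge1/1.3729>0.7283$.

Finally, if $q_0\le0.28$, the loss is at most $q_0(h(q_0)-1)<0.27$. Otherwise, $w_0\le h(0.28)<2$. ∎

## 3 Top-*k* Bandit Algorithms

The first two policies below are from [4], and the third idealizes its hierarchical bandit. Ties are broken in a fixed order.

**Greedy.** Pull an available cluster that maximizes $G_l(\theta_t)$. Thus, $\eta_t=0$.

**$\varepsilon$-Greedy.** With probability $t^{-1/3}$, pull a uniformly random cluster. Otherwise, act as Greedy on the empirical distributions, using any estimate for an unsampled cluster.

**TreeGreedy.** The clusters are the weighted leaves of a tree. Each node carries the weighted mixture of the distributions below it. Starting at the root, move to the child with the largest expected marginal gain until a leaf is reached, and pull that leaf.

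**PhasedGreedy.** This variant replaces the observed threshold by a deterministic one. Start with $u_1=0$. In phase $j$:

1. Choose a cluster $l$ that maximizes $G_l(u_j)$.
2. Pull it until $k$ scores in this phase have exceeded $u_j$.
3. Set $u_{j+1}=\mathbb E[X\mid X>u_j]$, where $X\sim\mathcal D_l$.

If all gains are zero, the phase never ends.

## 4 Analysis

We first prove two deterministic lemmas about a single run (§ 4.1). We then take expectations over runs (§ 4.2). Finally, we treat small $k$ (§ 4.3).

### 4.1 Potential Function Analysis

**Preliminaries.** Fix any numbers $0=\theta_1\le\dots\le\theta_T$ and $\lambda_1\ge\dots\ge\lambda_T>0$, and write $\kappa=\lambda_T$. For $x\ge0$, define

$$c(x)=\max_{t\le T}\frac{x-\theta_t}{\lambda_t}.$$

This function is convex and piecewise linear. It has $c(0)=0$ and slopes in $[1/\lambda_1,1/\kappa]$. We also define a price per call and a price per slot:

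$$\lambda^*=\frac\kappa\gamma,\qquad \theta^*=\max_{x\ge0}\big(x-\lambda^*c(x)\big).$$

The maximum exists because $c(x)\ge(x-\theta_T)/\kappa$ and $\gamma<1$.

**Lemma 4.1.** *There is a non-increasing function $\psi:[0,\infty)\to[0,1]$, vanishing on $[\theta_T,\infty)$, such that $\Psi(x)=\int_0^x\psi$ satisfies*

*(a) $\Psi(\theta_T)\ge\gamma\theta^*$;*

*(b) $\Psi(x)-\Psi(\theta_t)\le(\lambda_t-\kappa)\,c(x)$ for all $t$ and all $x\ge\theta_t$.*

*Proof.* If $\theta^*=0$, take $\psi=0$. Otherwise, let $v_0>0$ attain the maximum defining $\theta^*$. Write $c_j=c(v_j)$ and $\mu_0=\kappa$. While $v_j>0$, set

$$v_{j+1}=v_j-\mu_jc_j,\qquad \mu_{j+1}=\frac{v_j-v_{j+1}}{c_j-c_{j+1}}.$$

Since $(v_0-\theta_T)/\kappa\le c_0\le v_0/\kappa$, we have $0\le v_1\le\theta_T$. For $j\ge1$, the secant of $c$ through $v_j$ and $v_{j-1}$ has slope $1/\mu_j$ and vanishes at $v_{j+1}$. Convexity therefore gives $v_{j+1}\ge0$ and $\kappa=\mu_0\le\mu_1\le\cdots$.

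We have $v_{j+1}\le(1-\kappa/\lambda_1)v_j$, and $c$ is linear near $0$. Hence, the sequence reaches some $v_{m+1}=0$. For $1\le j\le m$,

$$v_j-v_{j+1}=\mu_jc_j,\qquad v_{j-1}-v_{j+1}=\mu_jc_{j-1}.\tag{1}$$

So the sequence is a ladder, and its loss is $\kappa\sum_{j\ge1}c_j/v_0$.

Let $\psi=1-\kappa/\mu_j$ on $[v_{j+1},v_j)$ for $1\le j\le m$, and let $\psi=0$ on $[v_1,\infty)$. Then

$$\Psi(\theta_T)=v_1-\kappa\sum_{j\ge1}c_j\ \ge\ v_0-\kappa c_0-(1-\gamma)v_0=\gamma\theta^*,$$

which proves (a).

For (b), write $\theta=\theta_t$ and $\lambda=\lambda_t$. The claim is trivial if $\theta\ge v_1$, so suppose $\theta\in[v_{j+1},v_j)$ with $j\ge1$. Let $\mu=\mu_j$, $\nu=\mu_{j-1}$, and $r=(v_j-\theta)/(v_j-v_{j+1})\in(0,1]$. By (1),

$$v_j-\theta=r\mu c_j,\qquad v_{j-1}-\theta=\big(r\mu+(1-r)\nu\big)c_{j-1}.$$

The definition of $c$ gives $v_{j-1}-\theta\le\lambda c_{j-1}$. Together with $\nu\ge\kappa$, this yields

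$$\lambda-\nu\ge r(\mu-\nu),\qquad \lambda-\kappa\ge r(\mu-\kappa).\tag{2}$$

First, suppose $x\le v_j$. A convex function lies above the extension of a secant, so $c(x)\ge(x-v_{j+1})/\mu$. Also, $x-\theta\le r(x-v_{j+1})$. By (2),

$$\Psi(x)-\Psi(\theta)=\Big(1-\frac\kappa\mu\Big)(x-\theta)\le r(\mu-\kappa)c(x)\le(\lambda-\kappa)c(x).$$

Next, suppose $x>v_j$. We have $\psi\le1-\kappa/\nu$ beyond $v_j$, and $x-v_j\le\lambda c(x)-r\mu c_j$. Hence,

$$\begin{aligned}\Psi(x)-\Psi(\theta)&\le r(\mu-\kappa)c_j+\Big(1-\frac\kappa\nu\Big)\big(\lambda c(x)-r\mu c_j\big)\\&=(\lambda-\kappa)c(x)-\frac\kappa\nu\Big[(\lambda-\nu)c(x)-r(\mu-\nu)c_j\Big].\end{aligned}$$

The bracket is non-negative by (2) and $c(x)\ge c_j$. ∎

**Analysis of one pull.** Let $\Phi(x)=x-\Psi(x)$. Both functions are non-decreasing, $\Phi$ is convex, and $\Psi$ is concave.

Call a random score $X$ *admissible at $t$* if its gain function $G(\theta)=\mathbb E(X-\theta)_+$ satisfies $G(\theta_s)\le\lambda_s$ for all $s\le t$. In an actual run, every cluster available at iteration $t$ is admissible at $t$, since it was available earlier.

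**Lemma 4.2.** *If $X$ is admissible at $t$, then*

$$\mathbb E\big(\Phi(X)-\Phi(\theta_t)\big)_+\ \ge\ \gamma\max\{\lambda^*,G(\theta^*)\}-\big(\lambda_t-G(\theta_t)\big).$$

*If $X$ is admissible at $T$, then $G(\theta^*)\le\lambda^*$.*

*Proof.* Denote the left side by $Q$. Consider a level $y$ with $p=\Pr[X>y]>0$, and let $N=\mathbb E[X\mid X>y]$. Admissibility gives

$$p(N-\theta_s)\le G(\theta_s)\le\lambda_s\qquad(s\le t).\tag{3}$$

Suppose that $p\,c(N)>1$. By (3), the maximum defining $c(N)$ is attained at some $s>t$. Then $N-\theta_s=\lambda_sc(N)$, so Lemma 4.1(b) gives $\Phi(N)-\Phi(\theta_s)\ge\kappa c(N)$. By Jensen's inequality and $\theta_t\le\theta_s$,

$$p\,c(N)>1\quad\Longrightarrow\quad t<T\ \text{ and }\ Q\ge p\big(\Phi(N)-\Phi(\theta_t)\big)\ge\kappa\,p\,c(N).\tag{4}$$

If $G(\theta^*)>\lambda^*$, take $y=\theta^*$. The definition of $\theta^*$ gives $G(\theta^*)=p(N-\theta^*)\le\lambda^*p\,c(N)$. Thus (4) applies, and it gives $t<T$ and $Q\ge\gamma G(\theta^*)$. This settles the case and proves the second claim.

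Otherwise, we must show $Q\ge G(\theta_t)-(\lambda_t-\kappa)$. This is trivial if $G(\theta_t)=0$, so assume $G(\theta_t)>0$ and take $y=\theta_t$. If $p\,c(N)>1$, then (4) gives $Q>\kappa$, which suffices. If $p\,c(N)\le1$, then concavity of $\Psi$ and Lemma 4.1(b) give

$$G(\theta_t)-Q=\mathbb E\big(\Psi(X)-\Psi(\theta_t)\big)_+\le p\big(\Psi(N)-\Psi(\theta_t)\big)\le\lambda_t-\kappa.\qquad∎$$

### 4.2 Regret Analysis

We bound OPT by the dual of the standard linear relaxation (see [6]).

**Lemma 4.3.** *For all $\theta,\lambda\ge0$, with the convention $\infty\cdot0=0$,*

$$\mathrm{OPT}\le k\theta+\lambda T+\sum_l n_l\big(G_l(\theta)-\lambda\big)_+.$$

*Proof.* Every policy has $\mathrm{STK}(S_T)\le k\theta+\sum_t(X_t-\theta)_+$. The $t$th summand has conditional mean $G_{l_t}(\theta)\le\lambda+(G_{l_t}(\theta)-\lambda)_+$. Cluster $l$ is pulled at most $n_l$ times. ∎

Our main theorem applies to any policy and charges it only for its deviations from the greedy choice.

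**Theorem 4.4.** *For every instance, every policy, and every $T$,*

$$\mathbb E[\mathrm{STK}(S_T)]\ \ge\ \gamma\Big(1-\frac1{2\sqrt k}\Big)\mathrm{OPT}-\mathbb E\sum_{t\le T}\eta_t.$$

For Greedy, the last term vanishes. The ratio exceeds $1-1/e$ for $k\ge15$. It exceeds $0.705$ at $k=250$ and $0.716$ at $k=1000$, the values used on real data in [4].

*Proof.* For each level $y\ge0$, define

$$K(y)=\sum_{t\le T}\mathbb I[\theta_t\le y<X_t],\qquad M(y)=\sum_{t\le T}\mathbb I[\theta_t\le y]\ \mathcal D_{l_t}\big((y,\infty)\big).$$

Here $K(y)$ is the number of scores above $y$, capped at $k$. Thus $\mathrm{STK}(S_T)=\int_0^\infty K$. The difference $K(y)-M(y)$ is a sum of martingale differences, so it has mean zero and second moment at most $\mathbb E M(y)=\mathbb E K(y)\le k$. Hence,

$$\mathbb E[\mathrm{STK}(S_T)]=\mathbb E\int_0^\infty M,\qquad \mathbb E\big(K(y)-M(y)\big)_+\le\frac{\sqrt k}2.\tag{5}$$

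Now fix one realized run. Its thresholds $\theta_t$ are non-decreasing. Its values $\lambda_t$ are non-increasing, because gains fall and the set of available clusters shrinks. We claim that

$$\int_0^\infty M\ \ge\ \gamma\,\mathrm{OPT}-\sum_t\eta_t-\int_0^{\theta_T}(k-M)_+.\tag{6}$$

We apply § 4.1 to this run. If $\lambda_T=0$, we first add $\delta>0$ to every $\lambda_t$ and $\eta_t$, which preserves admissibility, and let $\delta\to0$ at the end. The expectations in Lemma 4.2 are integrals against $\mathcal D_{l_t}$ with the run held fixed, so the dependence of $\psi$ on the whole run causes no difficulty.

Every cluster available at iteration $T$ has $G_l(\theta^*)\le\lambda^*$ by Lemma 4.2. Every other cluster was pulled exactly $n_l$ times. Lemma 4.3 therefore gives

$$\mathrm{OPT}\le k\theta^*+\sum_t\max\{\lambda^*,G_{l_t}(\theta^*)\}.$$

The left side of Lemma 4.2 equals $\int_{\theta_t}^\infty(1-\psi(y))\Pr[X>y]\,dy$. Summing over the pulls gives

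$$\int_0^\infty(1-\psi)M\ \ge\ \gamma\sum_t\max\{\lambda^*,G_{l_t}(\theta^*)\}-\sum_t\eta_t.$$

By Lemma 4.1(a),

$$\int_0^\infty\psi M\ \ge\ k\gamma\theta^*-\int_0^{\theta_T}(k-M)_+.$$

These three inequalities prove (6).

Let $B=\gamma\,\mathrm{OPT}/k$, which is deterministic. Since $K(y)=k$ for $y<\theta_T$, every run satisfies

$$\int_0^\infty M\ \ge\ \gamma\,\mathrm{OPT}-\sum_t\eta_t-\int_0^B(K-M)_+.$$

Indeed, this follows from (6) if $\theta_T\le B$, and from $\int_0^BK=kB$ otherwise. By (5), the last integral has expectation at most $B\sqrt k/2=\gamma\,\mathrm{OPT}/(2\sqrt k)$. ∎

**Corollary 4.5.** *For infinite clusters with unknown distributions on $[0,1]$, $\varepsilon$-Greedy satisfies*

$$\mathbb E[\mathrm{STK}(S_T)]\ge\gamma\Big(1-\frac1{2\sqrt k}\Big)\mathrm{OPT}-O\Big(T^{2/3}\sqrt{L\log(2LT)}\Big).$$

*Proof.* Let $\Lambda=\ln(2Lt)$. It suffices to show $\mathbb E\eta_t=O(t^{-1/3}\sqrt{L\Lambda})$. Since $\eta_t\le1$, we may assume $t^{2/3}\ge32L\Lambda$.

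With probability $1-O(1/t)$, two events hold. First, by the Chernoff bound, every cluster has been explored at least $t^{2/3}/(4L)$ times. Second, by the Dvoretzky–Kiefer–Wolfowitz inequality, for every cluster and every $i\le t$, the empirical CDF of its first $i$ scores has uniform error at most $\sqrt{2\Lambda/i}$.

On these events, every estimated gain has error at most $t^{-1/3}\sqrt{8L\Lambda}$. An exploitation step loses at most twice this amount. Exploration contributes at most $t^{-1/3}$ in expectation. ∎

### 4.3 Analysis for Every *k*

For infinite clusters, we can avoid the factor $1-1/(2\sqrt k)$ by accounting for the random fluctuations of the optimal policy as well.

**Theorem 4.6.** *For infinite clusters and all $k$ and $T$, PhasedGreedy satisfies $\mathbb E[\mathrm{STK}(S_T)]\ge\gamma\,\mathrm{OPT}$.*

*Proof.* Let $g=\max_lG_l$ and $f(\tau)=\inf_{\theta\ge0}(\theta+\tau g(\theta))$. In this proof, $\lambda_j=g(u_j)$ is indexed by phases. Call a score above $u_j$ in phase $j$ a *success*, and let $p_j$ be its probability. When $\lambda_j>0$, we have $u_{j+1}-u_j=\lambda_j/p_j$.

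**A deterministic comparison.** Let $\sigma_j=\sum_{i\le j}1/p_i\in[j,\infty]$. Let $V$ be the continuous function with $V(0)=0$ and slope $\lambda_j$ on $(\sigma_{j-1},\sigma_j)$. We first show that $V\ge\gamma f$, the analogue of the bound in [3]. For $\sigma_{J-1}<\tau\le\sigma_J$ and $\kappa=\lambda_J$,

$$V(\tau)=\kappa\tau+\sum_{j<J}\frac{\lambda_j-\kappa}{p_j}.$$

If $\kappa=0$, this equals $u_J\ge f(\tau)$. Otherwise, apply § 4.1 to the pairs $(u_j,\lambda_j)_{j\le J}$. Every cluster is admissible at $J$. Thus $g(\theta^*)\le\lambda^*$, and (3) gives $c(u_{j+1})\le1/p_j$. By Lemma 4.1,

$$V(\tau)\ge\kappa\tau+\sum_{j<J}\big(\Psi(u_{j+1})-\Psi(u_j)\big)\ge\gamma(\lambda^*\tau+\theta^*)\ge\gamma f(\tau).$$

**A random budget.** Let $U$ be the $(k+1)$th smallest of $T$ independent uniform variables on $[0,1]$, with $U=1$ if $T\le k$. Let $Z=1/U$ and $k'=\min(k,T)$. Given $U$, the $k'$ smallest variables are distributed as independent uniforms on $[0,U]$. Counting those below $p$ gives

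$$\mathbb E\min\{k,\mathrm{Bin}(T,p)\}=k'\,\mathbb E\min\{1,pZ\}.\tag{7}$$

It now suffices to show that $\mathrm{OPT}\le k'\,\mathbb Ef(Z)$ and that PhasedGreedy earns at least $k'\,\mathbb EV(Z)$.

**The optimal policy.** The function $g$ is convex, non-increasing, and 1-Lipschitz, and it tends to zero. Hence, $g(\theta)=\mathbb E(Y-\theta)_+$ for some random variable $Y\ge0$.

As a function of one score $x$, STK is a constant plus $(x-\theta)_+$, where $\theta$ depends on the other scores. Replace the optimal policy's scores by independent copies of $Y$, from last to first. No replacement decreases the expected STK. By (7),

$$\mathrm{OPT}\le\mathbb E[\mathrm{STK}(Y_1,\dots,Y_T)]=k'\,\mathbb E\int_0^\infty\min\{1,Z\Pr[Y>y]\}\,dy\le k'\,\mathbb Ef(Z).\tag{8}$$

**PhasedGreedy.** Write the $i$th success of each phase into slot $i$, overwriting its content. The $k$ slots sum to at most STK. Conditional on the success times, a success in phase $j$ has mean $u_{j+1}$ and overwrites a value of mean $u_j$. Thus, each pull in phase $j$ contributes $\lambda_j$ to the expected sum.

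Let $T_j$ be the total length of the first $j$ phases, and let $j(z)$ count the phases with $\lambda_j>z$. Then

$$\mathbb E[\mathrm{STK}(S_T)]\ge\int_0^\infty\mathbb E\min\{T,T_{j(z)}\}\,dz,\qquad V(\tau)=\int_0^\infty\min\{\tau,\sigma_{j(z)}\}\,dz.$$

It remains to prove $\mathbb E\min\{T,T_j\}\ge k'\,\mathbb E\min\{Z,\sigma_j\}$ whenever $\lambda_j>0$. The case $j(z)=\infty$ follows by monotone convergence.

Write $\sigma=\sigma_j$. The variable $T_j$ is a sum of $k$ independent copies of $W$, where $W$ is a sum of independent geometric variables with means $1/p_1,\dots,1/p_j$. Memorylessness gives $\mathbb E(W-i)_+\le\sigma\Pr[W>i]$ for all integers $i\ge0$. Hence,

$$\mathbb E(W-i-1)_+=\mathbb E(W-i)_+-\Pr[W>i]\le(1-1/\sigma)\,\mathbb E(W-i)_+.$$

A geometric variable $W'$ of mean $\sigma$ satisfies this recurrence with equality. Since $\mathbb EW=\mathbb EW'$, we get $\mathbb E\min\{i,W\}\ge\mathbb E\min\{i,W'\}$ for every integer $i$.

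Replace the $k$ copies of $W$ by copies of $W'$, one at a time. The resulting sum $T'$ is the time of the $k$th success in trials with success probability $1/\sigma$. By Wald's identity and (7),

$$\mathbb E\min\{T,T_j\}\ge\mathbb E\min\{T,T'\}=\sigma\,\mathbb E\min\{k,\mathrm{Bin}(T,1/\sigma)\}=k'\,\mathbb E\min\{Z,\sigma\}.\qquad∎$$

Inequality (8) also improves the guarantee for unmodified Greedy at $k=1$.

**Corollary 4.7.** *For infinite clusters and $k=1$, Greedy achieves at least $0.745\,\mathrm{OPT}$.*

*Proof.* The map $\theta\mapsto\theta+g(\theta)=\mathbb E\max\{\theta,Y\}$ is convex and non-decreasing. By Jensen's inequality and induction, Greedy earns at least $a_T$, where $a_0=0$ and $a_t=\mathbb E\max\{a_{t-1},Y\}$. This is the value of optimally stopping $Y_1,\dots,Y_T$. The i.i.d. prophet inequality [5] states that, for non-negative variables, this value is at least $0.745\,\mathbb E\max_tY_t$. Now apply (8). ∎

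## 5 Worst-Case Instances

### 5.1 Flat Index

We turn each rung of a ladder into a cluster that greedy cannot skip.

**Theorem 5.1.** *For every $\epsilon>0$, there are fixed distributions on $[0,1]$ and a constant $p>0$ with the following property. For infinite clusters, $T=\lfloor k/p\rfloor$, and $k\to\infty$, every policy with $\mathbb E\sum_t\eta_t=o(k)$ earns at most $(\gamma+\epsilon+o(1))\,\mathrm{OPT}$. This includes Greedy, $\varepsilon$-Greedy, and PhasedGreedy.*

*Proof.* Take a ladder with $v_0=c_0=1$ and loss close to $1-\gamma$. By Lemma 2.2, $C=\sum_{j\ge1}c_j<1$. Fix a small $\delta>0$. For $0\le j\le m$, cluster $j$ returns $v_j$ with probability $p_j=p(1+\delta)^j/c_j$, and zero otherwise. Choose $p$ so that all $p_j\le1$. Pulling only cluster $0$ shows that $\mathrm{OPT}\ge k-o(k)$.

The lines $(v_i-\theta)/c_i$ and $(v_{i-1}-\theta)/c_{i-1}$ meet at $\theta=v_{i+1}$, and the first is higher to the left of this point. Hence, cluster $j$ is the unique greedy choice at threshold $v_{j+1}$.

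Let $R$ count the non-greedy pulls made at thresholds below $1$. Each has one-step regret bounded away from zero, so $\mathbb ER=o(k)$.

Suppose cluster $0$ is pulled more than $R$ times. Then the threshold reaches at least $v_1$. While the threshold is below $v_j$, a greedy pull can return a score of at least $v_j$ only from cluster $j$. So every cluster $j\ge1$ has returned at least $k-R$ nonzero scores. By the law of large numbers, this takes at least $(1-o(1))k/p_j$ pulls with probability tending to one.

The expected number of pulls of cluster $0$ is therefore at most $(k/p)\big(1-(1+\delta)^{-m}C\big)+o(k)$. Since $\mathrm{STK}(S_T)\le kv_1+(1-v_1)\,|\{t:X_t=1\}|$,

$$\mathbb E[\mathrm{STK}(S_T)]\le k\big(1-(1+\delta)^{-m}\,\mathrm{loss}\big)+o(k).$$

This proves the bound. PhasedGreedy coincides with Greedy on this instance. For $\varepsilon$-Greedy, the proof of Corollary 4.5 gives $\mathbb E\sum_t\eta_t=o(k)$. ∎

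Theorems 4.4 and 5.1 show that the worst-case ratio of Greedy converges to $\gamma$. The same holds for finite clusters, since $T$ elements per cluster suffice in this construction.

### 5.2 Tree Index

Let UNIF be the expected STK of $T$ samples from the root mixture, which models uniform sampling of the dataset.

**Theorem 5.2.** *For infinite clusters, TreeGreedy earns at least $(1-1/e)\,\mathrm{UNIF}$. The constant is tight as $k\to\infty$, even for trees of depth two.*

*Proof.* Let $G$ be the gain function of the root. The gain never decreases along the descent, and

$$\mathrm{UNIF}\le k\theta_t+TG(\theta_t)\le\mathrm{STK}(S_{t-1})+TG(\theta_t).$$

Each pull therefore closes at least a $1/T$ fraction of the gap to UNIF in expectation. This proves the lower bound.

For tightness, fix a large integer $d$, a small $\epsilon>0$, and a sufficiently small $p>0$. The root has children $i=0,\dots,d-1$. Child $i$ has two leaves, each of which returns zero or one fixed score.

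- The *heavy* leaf has a gain function equal to the positive part of the tangent to $p[(1-\theta)+\epsilon(1-\theta)^2]$ at $\theta=i/d$. It returns a score of at least $1/(1+2\epsilon)$ with probability at least $p$.
- The *light* leaf returns $(i+1)/d$ with probability $(1+2\epsilon)p(d-i)$.

At threshold $i/d$, heavy leaf $i$ is the unique best heavy leaf by strict convexity. If the light leaves have sufficiently small weights, TreeGreedy enters child $i$. It then chooses the light leaf, whose gain $(1+2\epsilon)p(1-i/d)$ is larger.

Raising the threshold from $i/d$ to $(i+1)/d$ thus takes $(1+o(1))\,k/\big((1+2\epsilon)p(d-i)\big)$ pulls, with probability tending to one. Summing this harmonic series shows that, at $T=\lfloor k/p\rfloor$, TreeGreedy earns at most $k\big(1-e^{-1-2\epsilon}+O(1/d)+o(1)\big)$. The heavy leaves give $\mathrm{UNIF}\ge k(1-O(\epsilon)-o(1))$. ∎

## 6 Related Work

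**Greedy submodular maximization.** The ratio $1-1/e$ is due to Nemhauser et al. [10], with adaptive versions in [1, 8]. To our knowledge, it was the best guarantee for adaptive greedy in both the top-$k$ bandit and ProbeTop-$k$.

**Incremental maximization.** The closest work is by Bienkowski et al. [3]. Their algorithm orders the ground set of a submodular function by adding entire optimal solutions in phases, and its competitive ratio lies between $1.3724$ and $1.3729$. The ladder recurrence is theirs in different coordinates, and PhasedGreedy is a stochastic counterpart of their phase rule. Greedy has no such phases: random scores move its threshold irregularly, and clusters can run out. Lemmas 4.1 and 4.2 address these difficulties.

**Stochastic probing.** With a known budget, ProbeTop-$k$ admits approximation schemes [6, 7]. Epstein and Ma [6] also give a non-adaptive policy with ratio $1-e^{-k}k^k/k!$. Combining this with [3] yields a non-greedy anytime ordering with ratio $(1-e^{-k}k^k/k!)/1.3729$, given optimal non-adaptive solutions for every budget. For infinite clusters, Theorem 4.6 improves on both this ratio and $1-1/e$ for every $k$.

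**Prophet inequalities and reliability.** The constant $0.745$ originates with Hill and Kertz [9], and Correa et al. [5] proved that it is achievable. Our comparison of $W$ with a geometric variable is the classical argument for "new better than used in expectation" distributions [2].

## 7 Discussion

### 7.1 Fallback strategies

The system in [4] discards its tree when the descent misses the greedy leaf. Theorems 4.4 and 5.2 give a worst-case justification for this rule. The system also falls back to uniform sampling when uniform sampling has the larger current gain per unit time. Ignoring overhead, this second test never fires for Greedy. Yet if cluster $0$ holds nearly all the data in Theorem 5.1, uniform sampling is nearly optimal and Greedy loses about 27%.

### 7.2 Limitations

For unmodified Greedy, our result is exact only as $k\to\infty$. With infinite clusters, Greedy achieves at least $\gamma$ when $k=1$. It also does so when each cluster has one nonzero score, since it then coincides with PhasedGreedy. We have not proved that it achieves $\gamma$ for every $k$ and all distributions. We also do not claim that $\gamma$ is optimal among all anytime policies.

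## 8 Conclusion

The worst-case ratio of greedy for opaque top-$k$ queries converges to $\gamma=0.728\ldots$, with finite or infinite clusters. Approximate greedy choices cost at most their total one-step regret. A phased variant attains $\gamma$ for every $k$ on infinite clusters, while descent through a tree can lose the improvement over $1-1/e$.
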